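\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\ov}{\overline{v}}
\newcommand{\op}{\overline{p}}
\newcommand{\ol}{\overline{\lambda}}
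\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\ri}{ri}

\title{Sharp error orders for graphical derivatives of normal cone maps
under the strict Robinson constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma=g^{-1}(K)$, where $g$ is a $C^3$ mapping and $K$ is a closed
convex set. We assume that $K$ and its normal cone are $C^3$-cone reducible
at the reference point and the reference multiplier, respectively. Under
the strict Robinson constraint qualification (SRCQ), the graphical
derivative of the normal cone map to $\Gamma$ is known to obey the same
formula as under nondegeneracy. We determine how accurate this derivative
is. Under the SRCQ, its error at distance $t$ is always $O(t^{3/2})$.
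For $0\le\gamma\le1$, the error is $O(t^{1+1/(2-\gamma)})$ for all $g$ whose
derivative has a given range if and only if the multiplier sets of the
critical cone are $\gamma$-H\"older continuous. For products of semidefinite
and Lorentz cones, the worst-case exponent is exactly $2$ for an orthant,
$5/3$ for a single cone of rank two, and $3/2$ in every other case. Along a
fixed direction it is exactly $1+2^k/(2^{k+1}-1)$, where $k$ is the total
rank minus the number of factors. For an everywhere $C^3$-cone reducible $K$
with nonempty interior, the worst-case exponent at a point exceeds $5/3$
only if the tangent cone there is polyhedral.
\end{abstract}

%--------------------------------------------------------------------------
\section{Introduction}\label{sec1}

The graphical derivative replaces the graph of a multifunction by its
tangent cone at a reference point. For normal cone maps, it yields
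first-order models of variational inequalities and criteria for their
stability \cite{DR09,RW98}. Much work has gone into computing this cone for
nonpolyhedral constraints. The subject of this paper is the size of the
error made by the replacement.

\medskip

Let $\X$ and $\Y$ be Euclidean spaces, $K\subseteq\Y$ a closed convex set,
and $g\!:\X\to\Y$ a $C^3$ mapping. Put $\Gamma:=g^{-1}(K)$, and fix
\[
 \ox\in\Gamma,\qquad \oy:=g(\ox),\qquad \ol\in\N_K(\oy),\qquad
 \ov:=\nabla g(\ox)\ol .
\]
In terms of the subspace $L:=g'(\ox)\X$ and the critical cone
$C:=\T_K(\oy)\cap\ol^{\perp}$, the strict Robinson constraint qualification
(SRCQ) reads
\begin{equation}\label{SRCQ}
 L+C=\Y .
\end{equation}
It is weaker than the nondegeneracy condition $L+\lin\T_K(\oy)=\Y$, and for
$\ol=0$ it is Robinson's constraint qualification. For a $C^2$-cone reducible
$K$, Liu, Sun and Pan \cite[Theorem 3.1]{LSP} obtained the formula
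\begin{equation}\label{formula}
 D\N_\Gamma(\ox|\ov)(d)=\nabla^2\ip{\ol}{g}(\ox)d
 +\nabla g(\ox)D\N_K(\oy|\ol)(g'(\ox)d)
\end{equation}
under the SRCQ and an auxiliary subregularity condition. As they point out,
the auxiliary condition can be removed by a result of Gfrerer and
Mordukhovich \cite{GM19}. Formulas that need only metric subregularity of the
constraint system are given in \cite{GM19,HMS20,MMS21}. These results, like
the directional expansions of solutions in \cite{BCS98,BS00}, give an error
$o(t)$ at distance $t$ from the reference point.

\medskip

Rates have been studied mainly for the metric projection, which for convex
$\Gamma$ parametrizes the graph of $\N_\Gamma$. The projections onto the
semidefinite cone \cite{SS02}, the Lorentz cone \cite{CSS03} and affine
slices of the Lorentz cone \cite{WX11} are strongly semismooth, so the error
is $O(t^2)$. The same is true for slices of the semidefinite cone at
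nondegenerate points; see \cite{MSZ05} and the discussion in \cite{CMS25}.
On the other hand, Chen, Ma and Sun \cite{CMS25} constructed slices of
semidefinite cones whose projections have arbitrarily small order of
semismoothness. This leaves the question of what happens under the SRCQ.
Formula \eqref{formula} survives the passage from nondegeneracy to the SRCQ,
and one may hope that the quadratic error does as well.

\medskip

We show that it does not, and we measure the loss exactly. Our standing
assumption is
\begin{equation}\label{A}\tag{A}
 K\text{ is $C^3$-cone reducible at }\oy,\quad\text{and}\quad
 \N_K(\oy)\text{ is $C^3$-cone reducible at }\ol .
\end{equation}
It holds at all reference points for products of semidefinite and Lorentz
cones. Under \eqref{A} and \eqref{SRCQ}, the error is always $O(t^{3/2})$.
Moreover, for $\gamma\in[0,1]$, it is $O(t^{1+1/(2-\gamma)})$ for all $g$
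with a given $L$ if and only if the sets $(\xi+L^\perp)\cap C^\circ$ depend
on $\xi$ in a $\gamma$-H\"older way (Theorem \ref{main}). One explicit
quadratic mapping is a worst case for every $\gamma$. Examples
\ref{ex-noSRCQ} and \ref{ex-noA} show that no common exponent above $1$
exists if the SRCQ is weakened to Slater's condition with a unique
multiplier, or if the second half of \eqref{A} is dropped.

\medskip

We then compute the worst-case exponents over all systems satisfying the SRCQ.
If $K$ has nonempty interior and is $C^3$-cone reducible everywhere, the
exponent at $\oy$ is $2$ when $\T_K(\oy)$ is polyhedral and at most $5/3$
otherwise (Theorem \ref{gap}). If $K$ is a product of $m$ semidefinite and
Lorentz cones of ranks $r_1,\dots,r_m$, and $k=\sum_i(r_i-1)$, the exact
worst-case exponents over all reference points are as follows
(Theorem \ref{products}).
\begin{center}
\begin{tabular}{lcc}
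\hline
 $K$ & uniformly in the direction & along a fixed direction\\
\hline
 an orthant ($k=0$) & $2$ & $2$\\
 $\mathbb{S}^2_+$ or one Lorentz cone & $5/3$ & $5/3$\\
 any other product & $3/2$ & $1+2^k/(2^{k+1}-1)$\\
\hline
\end{tabular}
\end{center}
The exponent $3/2$ also occurs for a standard set with linear constraints,
namely the cone of $5\times5$ doubly nonnegative matrices
(Example \ref{ex-DNN}).

\medskip

Several ingredients come from earlier work. The multiplier estimate in Lemma
\ref{linearize} is the one behind \cite[Proposition 3.2]{LSP}. The exponent
$3/2$ arises from the familiar square-root stability of strongly convex
problems \cite[Chapter 4]{BS00}, applied after rescaling. The same chapter
contains a $2\times2$ semidefinite program whose solution moves like
$t^{2/3}$ \cite[Example 4.54]{BS00}. Our fixed-direction examples combine that
idea with Sturm's chain of square roots \cite{Sturm00}, and the matching upper
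bound uses facial reduction as in \cite{Lourenco21,Sturm00}. The polyhedral
case follows from Hoffman's bound and is included for comparison. To our
knowledge, the equivalence in Theorem \ref{main}, the gap in Theorem \ref{gap}
and the two nonpolyhedral rows of the table are new.

\medskip

We write $\B$ for the closed unit ball, $\Pi_\Omega$ for the projection onto
$\Omega$, and $D^\circ$ and $\lin D$ for the polar and the lineality space of
a convex cone $D$. The adjoint of $g'(x)$ is $\nabla g(x)$. The contingent
cone and the limiting normal cone are $\T_\Omega$ and $\N_\Omega$. The letter
$c$ denotes positive constants that may change from line to line.

%--------------------------------------------------------------------------
\section{Preliminaries}\label{sec2}

We first define the order of approximation. We then describe the graph of
$\N_K$ and introduce the multiplier sets that govern the order.

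\subsection{Approximation order of a multifunction}

\begin{definition}\label{def-order}
Let $\mathcal{F}$ be a multifunction, $\oz\in\gph\mathcal{F}$,
$T:=\T_{\gph\mathcal{F}}(\oz)$ and $q>1$. We say that $\mathcal{F}$ has
\emph{order $q$} at $\oz$ if
\begin{align}
 \dist(z-\oz,T)&=O(\|z-\oz\|^q)
   &&\text{as }z\to\oz\text{ in }\gph\mathcal{F},\label{outer}\\
 \dist(\oz+p,\gph\mathcal{F})&=O(\|p\|^q)
   &&\text{as }p\to0\text{ in }T.\label{inner}
\end{align}
It has \emph{radial order $q$} at $\oz$ if, for each fixed $p\in T$,
$\dist(\oz+tp,\gph\mathcal{F})=O(t^q)$ as $t\downarrow0$.
\end{definition}

Here $T$ is the graph of the graphical derivative. Order $q$ implies radial
order $q$, as well as every smaller order. Any closed cone $T$ satisfying
\eqref{outer} and \eqref{inner} for some $q>1$ must equal
$\T_{\gph\mathcal{F}}(\oz)$. Most of our lower bounds use the following
elementary test.

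\begin{lemma}\label{test}
Let $M\subseteq\X\times\X$ be a monotone set, let $z'\in M$, and let
$z-z'=(a,b)\ne0$. Then $\dist(z,M)\ge-\ip{a}{b}/\|(a,b)\|$.
\end{lemma}
\begin{proof}
The function $\phi(a,b):=\|a-b\|-\|a+b\|$ is $2$-Lipschitz, and it is
nonpositive on $M-z'$. Hence $\dist(z,M)\ge\phi(a,b)/2$. If $\ip{a}{b}<0$,
then
\[
 \phi(a,b)=\frac{-4\ip{a}{b}}{\|a-b\|+\|a+b\|}
 \ge\frac{-2\ip{a}{b}}{\|(a,b)\|}.
\]
If $\ip{a}{b}\ge0$, there is nothing to prove.
\end{proof}

\subsection{Normal cone mapping to a cone reducible set}

Following \cite[Definition 3.135]{BS00}, a closed convex set $\Omega$ is
$C^\ell$-cone reducible at $\oy\in\Omega$ if it coincides near $\oy$ with
$\Xi^{-1}(D)$, where $D$ is a pointed closed convex cone and $\Xi$ is a
$C^\ell$ mapping with $\Xi(\oy)=0$ and $\Xi'(\oy)$ onto. If no point is named,
the property is required at every point of $\Omega$.

\begin{lemma}\label{straighten}
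Let $\Omega$ be $C^\ell$-cone reducible at $\oy$, with $\ell\ge2$. Then there
is a local $C^\ell$ diffeomorphism $\psi$ with $\psi(\oy)=0$ and
$\psi'(\oy)=I$ such that, for $y$ near $\oy$,
\[
 y\in\Omega\iff\psi(y)\in\T_\Omega(\oy).
\]
If $\Omega$ is $C^\ell$-cone reducible, then so is $\T_\Omega(\oy)$.
\end{lemma}
\begin{proof}
Let $B:=\Xi'(\oy)$, let $B^\dagger$ be a right inverse of $B$, and put
$\psi(y):=B^\dagger\Xi(y)+(I-B^\dagger B)(y-\oy)$. Then $\psi'(\oy)=I$,
$B\psi=\Xi$ and $\T_\Omega(\oy)=B^{-1}D$, which gives the first assertion.
Composing reduction mappings with $\psi^{-1}$ shows that $\T_\Omega(\oy)$ is
reducible at all of its points near $0$. Scaling extends this to all of its
points.
\end{proof}

\begin{lemma}\label{NK}
Under \eqref{A}, the mapping $\N_K$ has order $2$ at $(\oy,\ol)$, and
\[
 \T_{\gph\N_K}(\oy,\ol)=\{(y,Qy+\nu)\mid \nu\in\N_C(y)\}
\]
for a self-adjoint operator $Q$. If $\ol=0$, we may take $Q=0$.
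\end{lemma}
\begin{proof}
Let $P:=\T_K(\oy)$, let $\psi$ be given by Lemma \ref{straighten} for $K$ at
$\oy$, and put $Q:=\nabla^2\ip{\ol}{\psi}(\oy)$. The local $C^2$
diffeomorphism
\[
 (y,\lambda)\mapsto(\psi(y),\nabla\psi(y)^{-1}\lambda)
\]
carries $\gph\N_K$ near $(\oy,\ol)$ onto $\gph\N_P$ near $(0,\ol)$. Its
derivative at $(\oy,\ol)$ is $(y,\lambda)\mapsto(y,\lambda-Qy)$.

Next, $\gph\N_P=\{(y,\lambda)\mid y\in\N_{P^\circ}(\lambda)\}$, where
$P^\circ=\N_K(\oy)$ and $\T_{P^\circ}(\ol)=C^\circ$. Let $\varphi$ be given by
Lemma \ref{straighten} for $P^\circ$ at $\ol$. The local $C^2$ diffeomorphism
\[
 (y,\lambda)\mapsto(\nabla\varphi(\lambda)^{-1}y,\varphi(\lambda))
\]
carries $\gph\N_P$ near $(0,\ol)$ onto
$\{(y,\nu)\mid y\in\N_{C^\circ}(\nu)\}=\gph\N_C$ near $(0,0)$. Its derivative
at $(0,\ol)$ is the identity. Since $\gph\N_C$ is a closed cone, the lemma
follows from Taylor's formula for the inverse of the composed mapping.
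\end{proof}

\begin{remark}\label{remA}\rm
A closed convex cone is $C^\infty$-cone reducible at the origin, and a
polyhedron is so at every point. Thus the second half of \eqref{A} is automatic
if $\ol=0$ or if $\T_K(\oy)$ is polyhedral. Products of semidefinite and
Lorentz cones are $C^\infty$-cone reducible (see \cite[Example 3.140]{BS00}
for the semidefinite cone). Their nonzero normal cones are linearly isomorphic
to products of the same kind. For such $K$, assumption \eqref{A} therefore
holds at every $(\oy,\ol)\in\gph\N_K$.
\end{remark}

\subsection{Multiplier sets of the critical cone}

Let $L$ be a subspace satisfying \eqref{SRCQ}. By polarity,
$L^\perp\cap C^\circ=\{0\}$, and hence
\begin{equation}\label{coercive}
 \|\nu\|\le c\|\Pi_L\nu\|\qquad\forall\nu\in C^\circ .
\end{equation}
For $\xi\in C^\circ$ we define the nonempty compact convex set
\[
 \Lambda(\xi):=(\xi+L^\perp)\cap C^\circ .
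\]
If $L=g'(\ox)\X$, it consists of the multipliers of the linearized system
$g'(\ox)d\in C$ that produce the same normal vector as $\xi$. The SRCQ makes
$\ol$ unique, but it does not make $\Lambda(\xi)$ a singleton.

\begin{definition}\label{def-holder}
Let $\gamma\in[0,1]$. The pair $(L,C)$ is \emph{$\gamma$-H\"older} if there is
$\kappa>0$ such that
\begin{equation}\label{holder}
 \dist(\nu,\Lambda(\xi))\le\kappa\|\Pi_L(\nu-\xi)\|^\gamma
\end{equation}
for all $\nu,\xi\in C^\circ\cap\B$. It is \emph{pointwise $\gamma$-H\"older}
if, for each $\xi\in C^\circ$ and $R>0$, there is $\kappa>0$ such that
\eqref{holder} holds for all $\nu\in C^\circ\cap R\B$.
\end{definition}

With the convention $0^0=1$, every pair is $0$-H\"older. The pair is
$1$-H\"older if $C$ is polyhedral, by Hoffman's bound \cite{Hoffman52}. It is
also $1$-H\"older under nondegeneracy, because $\Pi_L$ is then injective on the
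span of $C^\circ$.

\medskip

A pointwise exponent can be read off from $C$ alone. For a closed convex cone
$D$ and $y\in D$, put $\chi_D(y):=0$ if $D$ coincides with $y+\T_D(y)$ near
$y$, and $\chi_D(y):=1$ otherwise. Define $k(D):=0$ if $D$ is a subspace, and
otherwise
\begin{equation}\label{depth}
 k(D):=\max_{y\in D\setminus\lin D}\big\{\chi_D(y)+k(\T_D(y))\big\}.
\end{equation}
The recursion terminates, since $\T_D(y)^\circ=D^\circ\cap y^\perp$ has smaller
dimension than $D^\circ$. Lemma \ref{error-bound} in the Appendix, applied with
$F=\xi+L^\perp$, gives the following.

\begin{proposition}\label{pointwise}
If $C$ is $C^2$-cone reducible, then $(L,C)$ is pointwise $2^{-k(C)}$-H\"older.
\end{proposition}

%--------------------------------------------------------------------------
\section{Approximation order of the mapping $\N_\Gamma$}\label{sec3}

Fix $K$ and $(\oy,\ol)\in\gph\N_K$. We call $(g,\ox)$ \emph{admissible} if $g$
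is a $C^3$ mapping from some Euclidean space $\X$ into $\Y$, $g(\ox)=\oy$, and
$L=g'(\ox)\X$ satisfies \eqref{SRCQ}. Orders of $\N_\Gamma$ always refer to the
point $(\ox,\ov)$.

\subsection{Characterization for the order of $\N_\Gamma$}

Assume \eqref{A} throughout this subsection. For an admissible $(g,\ox)$, put
\[
 A:=g'(\ox),\qquad H:=\nabla^2\ip{\ol}{g}(\ox)+A^*QA .
\]
The seminorms $\|A^*\cdot\|$ and $\|\Pi_L\cdot\|$ are equivalent. By
\eqref{coercive}, the cone $A^*C^\circ$ is closed, so it is the polar of
$A^{-1}C$. Consequently
\begin{equation}\label{T}
 T:=\{(d,Hd+A^*\xi)\mid \xi\in\N_C(Ad)\}=\gph(H+\N_{A^{-1}C})
\end{equation}
is a closed cone. By Lemma \ref{NK}, it is the graph of the right-hand side of
\eqref{formula}. The first lemma says that points of $\gph\N_\Gamma$ satisfy
the relations defining $T$ up to a quadratic residual.

\begin{lemma}\label{linearize}
Let $(g,\ox)$ be admissible. There is $c>0$ such that, for all small $t>0$ and
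all $(\ox+u,v)\in\gph\N_\Gamma$ with $\|(u,v-\ov)\|\le t$, some
$(y,\nu)\in\gph\N_C$ satisfies
\[
 \|\nu\|\le ct,\qquad \|y-Au\|\le ct^2,\qquad
 \|v-\ov-Hu-A^*\nu\|\le ct^2 .
\]
\end{lemma}
\begin{proof}
The SRCQ implies Robinson's constraint qualification. Hence, for $x\in\Gamma$
near $\ox$, each $v\in\N_\Gamma(x)$ has the form $v=\nabla g(x)\lambda$ with
$\lambda\in\N_K(g(x))$ and $\|\lambda\|\le c\|v\|$; see
\cite[Theorem 6.14]{RW98}. We claim that, for $(x,v)$ near $(\ox,\ov)$,
\begin{equation}\label{mult}
 \|\lambda-\ol\|\le c\|(x-\ox,v-\ov)\| .
\end{equation}
Otherwise there are such triples $(x_j,v_j,\lambda_j)$ with
$(x_j,v_j)\to(\ox,\ov)$ and $\|(x_j-\ox,v_j-\ov)\|=o(\tau_j)$, where
$\tau_j:=\|\lambda_j-\ol\|>0$. Every cluster point $\lambda$ of the bounded
sequence $\{\lambda_j\}$ lies in $\N_K(\oy)$ and satisfies $A^*\lambda=\ov$.
Thus $\lambda-\ol\in C^\circ\cap L^\perp=\{0\}$, and so $\tau_j\to0$.
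Let $\eta$ be a cluster point of $(\lambda_j-\ol)/\tau_j$. Then $\|\eta\|=1$,
$A^*\eta=0$ and $(0,\eta)\in\T_{\gph\N_K}(\oy,\ol)$. Lemma \ref{NK} gives
$\eta\in C^\circ\cap L^\perp$, a contradiction.

Now let $x=\ox+u$. By \eqref{mult} and Lemma \ref{NK}, there is
$(y,\nu)\in\gph\N_C$ of norm $O(t)$ with $g(x)-\oy=y+O(t^2)$ and
$\lambda-\ol=Qy+\nu+O(t^2)$. It remains to use the expansions
$g(x)-\oy=Au+O(t^2)$ and
$v-\ov=\nabla^2\ip{\ol}{g}(\ox)u+A^*(\lambda-\ol)+O(t^2)$.
\end{proof}

\begin{lemma}\label{monotone}
Let $(y,\nu)\in\gph\N_C$, $u,d\in\X$ and $\xi\in\N_C(Ad)$. Then
\[
 -\ip{u-d}{A^*(\nu-\xi)}\le\|y-Au\|\,\dist(\nu,\Lambda(\xi)).
\]
\end{lemma}
\begin{proof}
Each $\xi'\in\Lambda(\xi)$ satisfies $A^*\xi'=A^*\xi$, and therefore belongs to
$\N_C(Ad)$. By the monotonicity of $\N_C$,
\[
 \ip{u-d}{A^*(\nu-\xi)}=\ip{y-Ad}{\nu-\xi'}+\ip{Au-y}{\nu-\xi'}
 \ge-\|y-Au\|\,\|\nu-\xi'\|.
\]
Choose $\xi'$ nearest to $\nu$.
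\end{proof}

These two lemmas give an upper estimate for the error.

\begin{proposition}\label{upper}
Let $(g,\ox)$ be admissible, $\gamma\in[0,1]$ and $q:=1+1/(2-\gamma)$. Then
$T=\T_{\gph\N_\Gamma}(\ox,\ov)$. If $(L,C)$ is $\gamma$-H\"older, then
$\N_\Gamma$ has order $q$. If $(L,C)$ is pointwise $\gamma$-H\"older, then
$\N_\Gamma$ has radial order $q$.
\end{proposition}
\begin{proof}
Note that $q=(3-\gamma)/(2-\gamma)\le2$. Suppose first that $(L,C)$ is
$\gamma$-H\"older. By homogeneity, for $\nu,\xi\in C^\circ$ of norm $O(t)$,
\begin{equation}\label{scaled}
 \dist(\nu,\Lambda(\xi))\le ct^{1-\gamma}\|A^*(\nu-\xi)\|^\gamma .
\end{equation}
We verify \eqref{outer} and \eqref{inner} for the cone $T$ in \eqref{T}.

\medskip

For \eqref{outer}, take $(\ox+u,v)\in\gph\N_\Gamma$ with $t:=\|(u,v-\ov)\|$
small, and take $(y,\nu)$ from Lemma \ref{linearize}. Moreau's decomposition
with respect to $A^{-1}C$ gives
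\[
 u+A^*\nu=d+A^*\xi\quad\text{with}\quad\xi\in\N_C(Ad),
\]
and $\|\xi\|=O(t)$ by \eqref{coercive}. Put $\delta:=\|u-d\|$. Since
$A^*(\nu-\xi)=d-u$, Lemma \ref{monotone} and \eqref{scaled} yield
$\delta^2\le ct^{3-\gamma}\delta^\gamma$. Hence $\delta=O(t^q)$. The point
$(u,v-\ov)$ is within $O(\delta+t^2)$ of $(d,Hd+A^*\xi)\in T$, which proves
\eqref{outer}.

\medskip

For \eqref{inner}, observe that $\ip{\ol}{g(x)-\oy}\le0$ on $\Gamma$. So there
is $\sigma>0$ with
\[
 \ip{\ov}{x-\ox}\le\sigma\|x-\ox\|^2\qquad\forall x\in\Gamma .
\]
This follows from Taylor's formula near $\ox$, and from the Cauchy--Schwarz
inequality away from $\ox$. Fix $\rho>0$ with $4\rho\sigma\le1$ and
$2\rho\|H\|\le1$.

Take $(d,w)\in T$ with $t:=\|(d,w)\|$ small. Write $w=Hd+A^*\xi$ with
$\xi\in\N_C(Ad)$, so that $\|\xi\|=O(t)$. Put $h:=d+\rho w$, and let $\ox+u$ be
a point of $\Gamma$ nearest to $\ox+\rho\ov+h$. Comparison with $\ox$ gives
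\[
 \|u\|^2\le2\ip{\rho\ov+h}{u}\le\tfrac12\|u\|^2+2\|h\|\|u\|,
\]
so $\|u\|\le4\|h\|=O(t)$. The vector
\begin{equation}\label{v}
 v:=\ov+(h-u)/\rho=\ov+w-(u-d)/\rho
\end{equation}
is a proximal normal to $\Gamma$ at $\ox+u$, and $\|v-\ov\|=O(t)$. Take
$(y,\nu)$ from Lemma \ref{linearize}, applied with a fixed multiple of $t$.
Then \eqref{v} becomes
\[
 \rho A^*(\nu-\xi)=-(I+\rho H)(u-d)+O(t^2).
\]
With $\delta:=\|u-d\|$, Lemma \ref{monotone} and \eqref{scaled} now give
\[
 \tfrac12\delta^2\le ct^2\delta+ct^{3-\gamma}(\delta+t^2)^\gamma .
\]
So either $\delta\le\max\{1,4c\}t^2$, or
$\delta^2\le8ct^{3-\gamma}\delta^\gamma$. In both cases $\delta=O(t^q)$.
By \eqref{v}, the point $(\ox+u,v)\in\gph\N_\Gamma$ is within $O(\delta)$ of
$(\ox+d,\ov+w)$. This proves \eqref{inner}.

\medskip

The case $\gamma=0$ always applies, and it identifies $T$ as the tangent cone.
Finally, let $(L,C)$ be pointwise $\gamma$-H\"older. In the proof of
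\eqref{inner} along a fixed ray of $T$, we can take $\xi=t\xi_0$ with $\xi_0$
fixed. Then \eqref{scaled} follows by applying the pointwise bound at $\xi_0$
to the bounded vectors $\nu/t$, and the rest of the proof is unchanged.
\end{proof}

We turn to the converse. For a subspace $L$ satisfying \eqref{SRCQ}, define the
quadratic mapping
\begin{equation}\label{gL}
 g_L\!:L\times\R\times\Y\to\Y,\qquad g_L(x,s,z):=\oy+x+sz .
\end{equation}
The pair $(g_L,0)$ is admissible, and the range of $g_L'(0)$ is $L$. The
product $sz$ can produce any residual of size $t^2$ from variables of size $t$.

\begin{proposition}\label{lower}
Let $\gamma\in(0,1]$ and $\Gamma:=g_L^{-1}(K)$. If $\N_\Gamma$ has order
$q=1+1/(2-\gamma)$, then $(L,C)$ is $\gamma$-H\"older.
\end{proposition}
\begin{proof}
Fix $\xi\in C^\circ\cap\B$ and a unit vector $e\in\Y$. All constants below are
independent of $\xi$ and $e$. For $\varepsilon\in(0,1]$, consider
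\begin{equation}\label{V}
 V(\varepsilon):=\max_{\nu\in C^\circ}
 \Big\{\ip{e}{\nu}-\frac{1}{2\varepsilon}\|\Pi_L(\nu-\xi)\|^2\Big\}.
\end{equation}
By \eqref{coercive}, a maximizer $\nu_\varepsilon$ exists. Put
$u_\varepsilon:=\Pi_L(\xi-\nu_\varepsilon)$. Comparison with $\nu=\xi$ gives
$\|u_\varepsilon\|^2\le2(\|\nu_\varepsilon\|+1)$, while \eqref{coercive} gives
$\|\nu_\varepsilon\|\le c(\|u_\varepsilon\|+1)$. Thus $u_\varepsilon$ and
$\nu_\varepsilon$ are uniformly bounded. The optimality condition for \eqref{V}
is $u_\varepsilon+\varepsilon e\in\N_{C^\circ}(\nu_\varepsilon)$, that is,
\begin{equation}\label{opt}
 \nu_\varepsilon\in\N_C(u_\varepsilon+\varepsilon e).
\end{equation}

We first show that
\begin{equation}\label{ueps}
 \|u_\varepsilon\|\le c\,\varepsilon^{1/(2-\gamma)}
 \qquad\forall\varepsilon\in(0,1].
\end{equation}
By boundedness, it suffices to treat small $\varepsilon$. Multiply both vectors
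in \eqref{opt} by $\varepsilon$ and apply Lemma \ref{NK}. We obtain
$(y,\lambda)\in\gph\N_K$ with
\[
 y=\oy+\varepsilon u_\varepsilon+O(\varepsilon^2),\qquad
 \lambda=\ol+\varepsilon(Qu_\varepsilon+\nu_\varepsilon)+O(\varepsilon^2).
\]
Put $z:=(y-\oy-\varepsilon u_\varepsilon)/\varepsilon=O(\varepsilon)$ and
$x_\varepsilon:=(\varepsilon u_\varepsilon,\varepsilon,z)$. Then
$g_L(x_\varepsilon)=y$, and
\[
 v_\varepsilon:=\nabla g_L(x_\varepsilon)\lambda
 =(\Pi_L\lambda,\ip{z}{\lambda},\varepsilon\lambda)
 \in\N_\Gamma(x_\varepsilon).
\]
Since $\ov=(\Pi_L\ol,0,0)$, the vector $(x_\varepsilon,v_\varepsilon-\ov)$ has
norm $O(\varepsilon)$. By hypothesis, its distance to $T$ is
$O(\varepsilon^q)$.

Let $d_1,w_1$ denote the $L$-components of $d,w\in L\times\R\times\Y$. The
$L$-component of $Hd$ is $\Pi_LQd_1$. Hence the linear mapping
$J(d,w):=(d_1,w_1-\Pi_LQd_1)$ sends $T$ into the monotone set
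\[
 M:=\{(d_1,\Pi_L\eta)\mid d_1\in L,\ \eta\in\N_C(d_1)\}.
\]
This set contains $(0,\varepsilon\Pi_L\xi)$, and
\[
 J(x_\varepsilon,v_\varepsilon-\ov)
 =(0,\varepsilon\Pi_L\xi)+\varepsilon(u_\varepsilon,-u_\varepsilon)
 +O(\varepsilon^2).
\]
Lemma \ref{test} now gives
$\varepsilon\|u_\varepsilon\|\le c(\varepsilon^q+\varepsilon^2)$, which proves
\eqref{ueps}.

\medskip

Next we turn \eqref{ueps} into a bound on $V$. Using $\nu_\varepsilon$ as a
trial point for $V(\varepsilon/2)$ gives
\begin{equation}\label{dyadic}
 V(\varepsilon)-V(\varepsilon/2)\le\frac{\|u_\varepsilon\|^2}{2\varepsilon}
 \le c\,\varepsilon^{\gamma/(2-\gamma)}.
\end{equation}
Let $V_0:=\max\{\ip{e}{\eta}\mid\eta\in\Lambda(\xi)\}$. By \eqref{ueps}, every
cluster point of $\nu_\varepsilon$ as $\varepsilon\downarrow0$ lies in
$\Lambda(\xi)$. So $\limsup_{\varepsilon\downarrow0}V(\varepsilon)\le V_0$.
Since $\gamma>0$, we can sum \eqref{dyadic} over
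$\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ and obtain
$V(\varepsilon)\le V_0+c\,\varepsilon^{\gamma/(2-\gamma)}$.

Now take $\nu\in C^\circ\cap\B$ and put $\delta:=\|\Pi_L(\nu-\xi)\|$.
Inequality \eqref{holder} holds with $\kappa=2$ if $\delta=0$ or $\delta>1$.
Otherwise, the choice $\varepsilon:=\delta^{2-\gamma}$ gives
\[
 \ip{e}{\nu}-V_0\le\frac{\delta^2}{2\varepsilon}+V(\varepsilon)-V_0
 \le c\,\delta^\gamma .
\]
In this case $\nu\notin\Lambda(\xi)$, so the supremum of the left-hand side
over unit vectors $e$ is $\dist(\nu,\Lambda(\xi))$. This proves \eqref{holder}.
\end{proof}

Propositions \ref{upper} and \ref{lower} together give the main result.

\begin{theorem}\label{main}
Assume \eqref{A}. Let $L$ be a subspace with $L+C=\Y$, let $\gamma\in[0,1]$,
and put $q:=1+1/(2-\gamma)$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] The pair $(L,C)$ is $\gamma$-H\"older.
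\item[\rm(b)] For every admissible $(g,\ox)$ with $g'(\ox)\X=L$, the mapping
 $\N_\Gamma$ has order $q$.
\item[\rm(c)] For the pair $(g_L,0)$ in \eqref{gL}, the mapping $\N_\Gamma$ has
 order $q$.
\end{itemize}
In particular, $\N_\Gamma$ has order $3/2$ for every admissible pair.
\end{theorem}

For integers $k\ge0$, put
\[
 q_k:=1+\frac{1}{2-2^{-k}}=1+\frac{2^k}{2^{k+1}-1}.
\]
The sequence $2,\frac53,\frac{11}7,\frac{23}{15},\dots$ decreases to $\frac32$.
Propositions \ref{pointwise} and \ref{upper} give the following.

\begin{corollary}\label{radial}
Assume \eqref{A}, and let $C$ be $C^2$-cone reducible. Then $\N_\Gamma$ has
radial order $q_{k(C)}$ for every admissible pair.
\end{corollary}

\begin{remark}\rm
Theorem \ref{main} describes the worst case for a given $L$, and an individual
$g$ may behave better. For instance, if $K$ is a cone, $g$ is linear and
$(\ox,\ol)=(0,0)$, then $\gph\N_\Gamma=T$.
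\end{remark}

\subsection{Role of the assumptions}

The formulas of \cite{GM19,MMS21} hold well beyond the SRCQ. The bound
$O(t^{3/2})$ does not. The next example uses the repeated squaring that also
underlies the construction in \cite{CMS25}.

\begin{example}\label{ex-noSRCQ}\rm
For $n\ge2$, let $\Gamma$ be the cone of all $(x_0,\dots,x_n)$ with
\[
 \begin{pmatrix}x_0&x_j\\ x_j&x_{j+1}\end{pmatrix}\succeq0
 \qquad(j=1,\dots,n-1).
\]
Take $\ox=0$ and $\ov=-e_n$. Assumption \eqref{A} holds, and $(2,1,\dots,1)$ is
a Slater point. The multiplier for $\ov$ is unique. Indeed, the coefficient of
$x_0$ forces the $(1,1)$ entries of its blocks to vanish. The off-diagonal
entries then vanish too, and the remaining entries are determined by $\ov$.

Since $\Gamma\cap\ov^\perp=\R_+e_0$, we have $e_1\in\T_{\Gamma^\circ}(\ov)$.
So $(0,e_1)$ is tangent to $\gph\N_\Gamma$ at $(0,\ov)$. Put $p:=2^{n-1}$ and
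$s:=(t/2)^{1/(p-1)}$. The point $(1,s,s^2,s^4,\dots,s^p)$ lies in $\Gamma$, and
its inner product with $\ov+te_1$ is $ts/2$. Therefore, for small $t$,
\[
 \dist\big((0,\ov+te_1),\gph\N_\Gamma\big)
 \ge\dist(\ov+te_1,\Gamma^\circ)\ge ct^{p/(p-1)}.
\]
The exponent is $4/3$ for $n=3$, and it tends to $1$ as $n\to\infty$.
\end{example}

The second half of \eqref{A} cannot be dropped either, even under
nondegeneracy.

\begin{example}\label{ex-noA}\rm
Let $p\ge4$ be an even integer. The cone
$K:=\{y\in\R^3\mid y_0\ge\|(y_1,y_2)\|_p\}$ is $C^\infty$-cone reducible. Let
$g$ be the identity, $\ox=0$ and $\ol=(-1,1,0)$. We have
$K^\circ=\{\lambda\mid-\lambda_0\ge\|(\lambda_1,\lambda_2)\|_{p/(p-1)}\}$, so
$\dist(\ol+te_2,K^\circ)$ lies between two positive multiples of $t^{p/(p-1)}$
for small $t$. Thus $(0,e_2)$ is tangent to $\gph\N_K$ at $(0,\ol)$, and $\N_K$
has no radial order larger than $p/(p-1)$ there.
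\end{example}

%--------------------------------------------------------------------------
\section{Applications of the characterization}\label{sec4}

We now compute worst-case orders for given sets $K$, and then pass to solution
maps of generalized equations.

\subsection{A gap between polyhedral and nonpolyhedral constraints}

\begin{theorem}\label{gap}
Let $K$ be a $C^3$-cone reducible closed convex set with nonempty interior, and
let $\oy\in K$.
\begin{itemize}
\item[\rm(a)] If $\T_K(\oy)$ is polyhedral, then $\N_\Gamma$ has order $2$ for
 every $\ol\in\N_K(\oy)$ and every admissible pair.
\item[\rm(b)] Otherwise, for $\ol=0$ there is an admissible pair with quadratic
 $g$ for which $\N_\Gamma$ has no order larger than $5/3$.
\end{itemize}
\end{theorem}
\begin{proof}
In both cases \eqref{A} holds by Remark \ref{remA}. Part (a) follows from
Hoffman's bound and Theorem \ref{main}.

In part (b), the cone $C=\T_K(\oy)$ has nonempty interior, and it is $C^3$-cone
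reducible by Lemma \ref{straighten}. By Lemma \ref{curved} in the Appendix,
there is a point $y$ near which $\bd C$ is a $C^2$ hypersurface whose second
fundamental form at $y$ is nonzero. So there is a $C^2$ curve $y(\tau)$ in
$\bd C$, with $y(0)=y$, along which the outer unit normal $n(\tau)$ satisfies
$n'(0)\ne0$. Since $C$ is a cone, $\ip{n(\tau)}{y(\tau)}=0$. Therefore
\[
 \ip{n(\tau)}{y}=\ip{n(\tau)-n(0)}{y-y(\tau)}+\ip{n(0)}{y-y(\tau)}=O(\tau^2).
\]
Choose $e$ in the interior of $C$, and put
\[
 L:={\rm span}\{y,e\},\qquad
 \nu(\tau):=n(\tau)/|\ip{n(\tau)}{e}|\in C^\circ .
\]
Then $L+C=\Y$. Since $\ip{\nu(\tau)}{e}=-1$, we have
$\|\Pi_L(\nu(\tau)-\nu(0))\|=O(\tau^2)$. Moreover,
$C^\circ\cap y^\perp=\R_+n(0)$, so $\Lambda(\nu(0))=\{\nu(0)\}$. Finally,
$n(\tau)=\nu(\tau)/\|\nu(\tau)\|$ and $n'(0)\ne0$ imply
$\|\nu(\tau)-\nu(0)\|\ge c|\tau|$ for small $\tau$.

After a fixed rescaling of the vectors $\nu(\tau)$, this shows that $(L,C)$ is
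not $\gamma$-H\"older for any $\gamma>1/2$. By Theorem \ref{main}, the pair
$(g_L,0)$ has the required property.
\end{proof}

\subsection{Exact orders for semidefinite and Lorentz cones}

Let $K=K_1\times\dots\times K_m$. Each $K_i$ is either the cone
$\mathbb{S}^{r_i}_+$ of real positive semidefinite matrices of size $r_i\ge1$,
or a Lorentz cone of dimension at least $3$, in which case $r_i:=2$. Put
\[
 k:=\sum_{i=1}^m(r_i-1),\qquad
 q(K):=\begin{cases}2&\text{if }k=0,\\ 5/3&\text{if }k=m=1,\\
 3/2&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{products}
Let $K$ be such a product.
\begin{itemize}
\item[\rm(a)] For every $(\oy,\ol)\in\gph\N_K$ and every admissible pair,
 $\N_\Gamma$ has order $q(K)$ and radial order $q_k$.
\item[\rm(b)] Both exponents are optimal. For each of them there is an
 admissible pair, with $\oy=\ol=0$, quadratic $g$ and convex $\Gamma$, for
 which $O(\cdot)$ in Definition \ref{def-order} cannot be replaced by
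 $o(\cdot)$.
\end{itemize}
\end{theorem}
\begin{proof}
Assumption \eqref{A} holds by Remark \ref{remA}. We divide the proof into four
steps.

\medskip\noindent
{\bf Step 1: order $q(K)$.} By Theorem \ref{main} and Hoffman's bound, only the
case $k=m=1$ needs an argument. The cone $\mathbb{S}^2_+$ is isomorphic to a
Lorentz cone, so let $K$ be a Lorentz cone with axis $e_0$. Its critical cone
is polyhedral unless $\oy=\ol=0$. In that case $C=K$, and \eqref{SRCQ} says
that $L$ meets the interior of $K$.

The automorphisms of $K$ act transitively on its interior, and composing $g$
with one of them changes neither $\Gamma$ nor $\ov=0$. So we may assume
$e_0\in L$. Write $\xi=(\xi_0,\xi',\xi'')$ according to
$\Y=\R e_0\oplus(L\cap e_0^\perp)\oplus L^\perp$. For $\xi\in C^\circ$,
\[
 \Lambda(\xi)=\{(\xi_0,\xi',\eta)\mid\|\eta\|\le\varrho(\xi)\},\qquad
 \varrho(\xi):=(\xi_0^2-\|\xi'\|^2)^{1/2}.
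\]
For $\nu,\xi\in C^\circ\cap\B$ and $\delta:=\|\Pi_L(\nu-\xi)\|\le2$, it follows
that
\[
 \dist(\nu,\Lambda(\xi))\le\delta+|\varrho(\nu)-\varrho(\xi)|
 \le\delta+|\varrho(\nu)^2-\varrho(\xi)^2|^{1/2}\le\delta+\sqrt{2\delta}.
\]
Thus $(L,C)$ is $\frac12$-H\"older, and Theorem \ref{main} gives order $5/3$.

\medskip\noindent
{\bf Step 2: radial order $q_k$.} Let $D$ be linearly isomorphic to a product
of a subspace with semidefinite and Lorentz cones. Let $\mu(D)$ be the sum of
the ranks of these cones minus their number. For $y\in D$, the cone $\T_D(y)$
has the same form, and $\mu(\T_D(y))\le\mu(D)$.

If each conic component of $y$ is zero or interior, then $\chi_D(y)=0$.
Otherwise some component is a nonzero boundary point of a factor of rank $r$.
The tangent cone to that factor is a subspace times a semidefinite cone of rank
between $1$ and $r-1$. Hence $\chi_D(y)+\mu(\T_D(y))\le\mu(D)$ in all cases,
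and induction in \eqref{depth} gives $k(D)\le\mu(D)$.

The critical cone of a semidefinite factor is a subspace times a semidefinite
cone of no larger size. That of a Lorentz factor is the factor itself, a
subspace, a half-space or a ray. So $C$ has the above form, and
$k(C)\le\mu(C)\le k$. Corollary \ref{radial} completes the proof of (a).

\medskip

For (b), let $\oy=\ol=0$ and $\ox=0$. Then \eqref{SRCQ} means that $L$ meets
the interior of $K$, and $T=\gph\N_{A^{-1}K}$ is monotone. Every Lorentz factor
has a section through its axis that is isomorphic to $\mathbb{S}^2_+$. It
therefore suffices to treat semidefinite factors.

If $k=0$, take $g(z,s):=(z-s^2)(1,\dots,1)$. Then $((0,1),0)\in T$ and
$\dist((0,t),\Gamma)\ge ct^2$, which settles both exponents. From now on let
$k\ge1$.

\medskip\noindent
{\bf Step 3: sharpness of $q_k$.} Partition $\{0,\dots,k-1\}$ into sets
$J_1,\dots,J_m$ with $|J_i|=r_i-1$. The variables are $x=(x_0,\dots,x_{k-1})$,
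$z=(z_1,\dots,z_m)$ and $s\in\R$, and we abbreviate $x_k:=s^2$. Define
\[
 g_i(x,z,s):=\begin{pmatrix}
 {\rm Diag}\,(x_j)_{j\in J_i}&(x_{j+1})_{j\in J_i}\\[2pt]
 (x_{j+1})_{j\in J_i}^{\top}&z_i\end{pmatrix},
\]
which means $g_i=z_i$ if $J_i$ is empty. The derivative $g'(0)$ maps the
direction with all $x_j=1$ ($j<k$), all $z_i=k+1$ and $s=0$ to the interior of
$K$. So $(g,0)$ is admissible. The set $\Gamma$ is described by
\[
 x\ge0,\qquad z_i\ge\sum_{j\in J_i}x_{j+1}^2/x_j\quad(i=1,\dots,m),
\]
where $0/0:=0$ and $a/0:=\infty$ for $a>0$. It is convex, because
$s^4/x_{k-1}$ and the other quotients are convex functions of the variables.

Let $d:=(0,0,1)$ and $w:=(0,-\mathbf{1},0)$, where $\mathbf{1}$ is the vector
of ones. Then $(d,w)\in T$. The point $\Pi_\Gamma(t(d+w))$ minimizes
\[
 f(x,z,s):=2t\sum_{i=1}^m z_i+\|z\|^2+\|x\|^2+(s-t)^2
\]
over $\Gamma$, and every term of $f$ is nonnegative on $\Gamma$. Put
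$a_j:=2-2^{-j}$ and $\tau:=t^{1/a_k}$, so that $2a_{j+1}=a_j+2$. Consider the
point
\[
 s=t,\qquad x_j=t\tau^{a_j},\qquad z_i=kt\tau^2 .
\]
It satisfies $x_k=t^2=t\tau^{a_k}$ and $x_{j+1}^2/x_j=t\tau^2$ for all $j<k$.
Thus it lies in $\Gamma$, and its value is $O(t^2\tau^2)$.

At the minimizer we therefore have $z_i\le ct\tau^2$ for all $i$, and
$s\ge t/2$ for small $t$. In particular $x_k\ge t\tau^{a_k}/4$. Since
$x_{j+1}^2\le x_jz_i$ for $j\in J_i$, backward induction gives
$x_j\ge ct\tau^{a_j}$ for $j=k-1,\dots,0$. Hence
\[
 \|\Pi_\Gamma(t(d+w))-td\|\ge x_0\ge ct\tau=ct^{q_k}.
\]
Every $(u,v)\in\gph\N_\Gamma$ satisfies $u=\Pi_\Gamma(u+v)$, and $\Pi_\Gamma$
is nonexpansive. So the left-hand side is at most $3\|(u,v)-t(d,w)\|$. We
conclude that $\dist(t(d,w),\gph\N_\Gamma)\ge ct^{q_k}$ for all small $t$.
For $k=m=1$, this also proves the sharpness of $q(K)=5/3$.

\medskip\noindent
{\bf Step 4: sharpness of $3/2$.} In the remaining cases some $r_i$ is at least
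$2$, and $\sum_ir_i\ge3$. For $x\in\R^4$, put
\[
 W(x):=\begin{pmatrix}x_2&x_1\\ x_1&x_3\end{pmatrix}.
\]
Define $g(x)$ by placing $W(x)$ in the upper left corner of one block, placing
$x_2-x_4^2$ in every other diagonal position of every block, and placing zeros
elsewhere. All blocks of $g'(0)(0,1,1,0)$ are identity matrices, so $(g,0)$ is
admissible. We have
\[
 \Gamma=\{x\mid W(x)\succeq0,\ x_2\ge x_4^2\},\qquad
 A^{-1}K=\{x\mid W(x)\succeq0\}.
\]
Consider the points
\begin{align*}
 x&:=(t^{3/2},\,t^2,\,t,\,t),& v&:=(0,\,-t,\,0,\,2t^2),\\
 x'&:=(\tfrac12t^{3/2},\,\tfrac14t^2,\,t,\,t),&
 v'&:=(t^{3/2},\,-t,\,-\tfrac14t^2,\,0).
\end{align*}
The point $x$ lies in $\Gamma$, and $v$ is $t$ times the gradient of the active
constraint $x_4^2-x_2\le0$. So $(x,v)\in\gph\N_\Gamma$. With
$\zeta:=(1,-\sqrt t/2)^\top$, we have $\ip{v'}{u}=-t\zeta^\top W(u)\zeta$ for
all $u\in\R^4$. Also $W(x')\succeq0$ and $W(x')\zeta=0$. So $(x',v')\in T$.
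Finally,
\[
 x-x'=\tfrac12t^{3/2}e_1+O(t^2),\qquad v-v'=-t^{3/2}e_1+O(t^2).
\]
Lemma \ref{test} gives $\dist((x,v),T)\ge ct^{3/2}$, while $\|(x,v)\|=O(t)$.
\end{proof}

\subsection{Expansion of the solution mapping}

The order of $\N_\Gamma$ controls the remainder in the first-order expansion of
\[
 \mathcal{S}(p):=\{x\in\X\mid 0\in F(p,x)+\N_\Gamma(x)\}.
\]

\begin{corollary}\label{solution}
Assume \eqref{A}. Let $(g,\ox)$ be admissible, and let $\N_\Gamma$ have order
$q\le2$, as is always the case for $q=3/2$. Let $F$ be a $C^2$ mapping with
$F(\op,\ox)=-\ov$. Suppose that $\ip{(F'_x(\op,\ox)+H)d}{d}>0$ for all nonzero
$d$ in the span of $A^{-1}C$. Denote by $d(h)$ the unique solution of
\begin{equation}\label{linGE}
 0\in F'_p(\op,\ox)h+(F'_x(\op,\ox)+H)d+\N_{A^{-1}C}(d).
\end{equation}
Then $x=\ox+d(p-\op)+O(\|p-\op\|^q)$ for all $(p,x)\in\gph\mathcal{S}$ near
$(\op,\ox)$.
\end{corollary}
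\begin{proof}
Problem \eqref{linGE} is strongly monotone. Its solution is therefore unique
and depends Lipschitz continuously on the constant term. Let
$t:=\|p-\op\|+\|x-\ox\|$. By \eqref{outer}, some $(d,w)\in T$ lies within
$O(t^q)$ of $(x-\ox,-F(p,x)-\ov)$. By \eqref{T} and Taylor's formula, $d$
solves \eqref{linGE} for $h=p-\op$ after a change of size $O(t^q)$ in the
constant term. Thus $x-\ox=d(p-\op)+O(t^q)$. Since $q>1$, this also gives
$t=O(\|p-\op\|)$.
\end{proof}

\begin{remark}\label{projection}\rm
In the setting of Corollary \ref{solution}, let $\Gamma$ be convex. Then $T$ is
monotone by \eqref{inner}, so $H$ is positive semidefinite on the span of
$A^{-1}C$. The choice $F(p,x)=x-p$ and $\op=\ox+\ov$ gives
\begin{equation}\label{proj}
 \Pi_\Gamma(\op+h)=\ox+\Pi'_\Gamma(\op;h)+O(\|h\|^q).
\end{equation}
Conversely, \eqref{proj} implies that $\N_\Gamma$ has order $q$, because
$p\mapsto(\Pi_\Gamma(p),p-\Pi_\Gamma(p))$ parametrizes $\gph\N_\Gamma$. The
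exponents $q(K)$ of Theorem \ref{products} are therefore optimal in Corollary
\ref{solution} as well.
\end{remark}

The last example shows that the exponent $3/2$ does not require a nonlinear
$g$.

\begin{example}\label{ex-DNN}\rm
Let $\mathcal{D}_n$ be the cone of $n\times n$ positive semidefinite matrices
with nonnegative entries. These linear constraints have a Slater point, so the
SRCQ holds with $\ol=0$ at every point of $\mathcal{D}_n$. Thus \eqref{proj}
holds with $q=3/2$ at every $\op\in\mathcal{D}_n$. We show that this is sharp
for $n=5$.

Let $X_t\in\mathcal{D}_5$ be the Gram matrix of the vectors
\[
 (0,t,t),\quad(t,-t,t),\quad(0,0,\sqrt t),\quad(1,0,0),\quad(1,1,0).
\]
Then $X_t-X_0=O(t)$ and $(X_t)_{12}=0$. Also $X_t\zeta=0$ for
$\zeta:=(1,-1,0,3t,-2t)^\top$. Hence
\[
 V_t:=-t\big(\zeta\zeta^\top+2e_1e_2^\top+2e_2e_1^\top\big)
 \in\N_{\mathcal{D}_5}(X_t).
\]
The matrix $X_0$ vanishes outside its trailing $2\times2$ block, which is
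positive definite and has positive entries. So $\T_{\mathcal{D}_5}(X_0)$ is the
product of $\mathcal{D}_3$, in the leading $3\times3$ block, with an orthant
and a subspace. Restriction to the leading block therefore maps the cone $T$ at
$(X_0,0)$ into the monotone set $\gph\N_{\mathcal{D}_3}$.

Put $y_1:=(\sqrt t,0,1)^\top$, $y_2:=(0,\sqrt t,1)^\top$ and
$\eta:=(1,1,-\sqrt t)^\top$. Since $\eta$ is orthogonal to $y_1$ and $y_2$,
\[
 \Big(\frac t2(y_1y_1^\top+y_2y_2^\top),\ -t\eta\eta^\top\Big)
 \in\gph\N_{\mathcal{D}_3}.
\]
Subtracting this pair from the leading blocks of $(X_t,V_t)$ leaves
\[
 t^{3/2}\big(\tfrac12E,-E\big)+O(t^2),\qquad
 E:=(e_1+e_2)e_3^\top+e_3(e_1+e_2)^\top .
\]
By Lemma \ref{test}, $\dist((X_t-X_0,V_t),T)\ge ct^{3/2}$. By Remark
\ref{projection}, the expansion \eqref{proj} fails at $\op=X_0$ for every
$q>3/2$.
\end{example}

%--------------------------------------------------------------------------
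%--------------------------------------------------------------------------
\bigskip\noindent
{\bf\large Appendix}

\medskip\noindent
The first lemma adapts the facial reduction argument of Sturm \cite{Sturm00}
and Louren\c{c}o \cite{Lourenco21} to polars of cone reducible cones. Its
one-step estimate is the quadratic growth counterpart of the calmness theorem
\cite[Theorem 2.1]{LSP}.

\begin{alemma}\label{error-bound}
Let $D$ be a $C^2$-cone reducible closed convex cone, let $F$ be an affine
subspace meeting $D^\circ$, and let $R>0$. Then there is $\kappa>0$ such that
\[
 \dist(\nu,F\cap D^\circ)\le
 \kappa\big(\dist(\nu,F)+\dist(\nu,D^\circ)\big)^{2^{-k(D)}}
 \qquad\forall\nu\in R\B .
\]
\end{alemma}
\begin{proof}
We use induction on $\dim D^\circ$. Put
$\varepsilon:=\dist(\nu,F)+\dist(\nu,D^\circ)$. This quantity is bounded on
$R\B$, so a bound with a larger exponent implies the stated one. If $F$ meets
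$\ri D^\circ$, the bound holds with exponent $1$ by \cite[Corollary 3]{BBL99}.
This covers the case where $D$ is a subspace.

Otherwise, by \cite[Theorem 20.2]{Roc70}, some hyperplane separates $F$ from
$D^\circ$ and does not contain $D^\circ$. Since the affine set $F$ meets the
cone $D^\circ$, this hyperplane contains $F$ and has the form $y^\perp$ with
$y\in D\setminus\lin D$. Let $D_1:=\T_D(y)$. Then
$D_1^\circ=D^\circ\cap y^\perp$ and $F\cap D^\circ=F\cap D_1^\circ$. By Lemma
\ref{straighten}, $D_1$ is $C^2$-cone reducible, and there is $b>0$ with
\[
 \dist(y+h,D)\le b\|h\|^2\qquad\forall h\in D_1 .
\]
For small $h$ this follows from $\psi^{-1}(h)\in D$, and for the remaining $h$
it follows from $y\in D$.

Put $\nu':=\Pi_{D^\circ}(\nu)$ and $d:=\Pi_{D_1}(\nu')$. Then $\|\nu'\|\le R$,
and
\[
 \|d\|=\dist(\nu',D_1^\circ),\qquad \ip{\nu'}{d}=\|d\|^2,\qquad
 -\ip{\nu'}{y}\le\|y\|\dist(\nu',F)\le\|y\|\varepsilon .
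\]
For every $\tau>0$,
\[
 0\ge\ip{\nu'}{\Pi_D(y+\tau d)}\ge\ip{\nu'}{y}+(\tau-bR\tau^2)\|d\|^2 .
\]
The choice $\tau=1/(2bR)$ gives $\|d\|\le c\varepsilon^{1/2}$. If $\chi_D(y)=0$
and $d\ne0$, then $y+\tau d/\|d\|\in D$ for some $\tau>0$ independent of $\nu$.
Pairing this point with $\nu'$ gives $\|d\|\le c\varepsilon$. In either case,
\[
 \dist(\nu,D_1^\circ)\le\varepsilon+\|d\|\le c\,\varepsilon^{2^{-\chi_D(y)}}.
\]
Now apply the induction hypothesis to $D_1$, and use
$\chi_D(y)+k(D_1)\le k(D)$.
\end{proof}

Call a boundary point $y$ of a $C^2$-cone reducible set $D$ \emph{smooth} if
$\T_D(y)$ is a half-space. By Lemma \ref{straighten}, $\bd D$ is a $C^2$
hypersurface near such a point.

\begin{alemma}\label{curved}
Let $D$ be a $C^2$-cone reducible closed convex cone with nonempty interior.
If the second fundamental form of $\bd D$ vanishes at every smooth point, then
$D$ is polyhedral.
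\end{alemma}
\begin{proof}
We use induction on $\dim D^\circ$. If $\dim D^\circ\le1$, then $D$ is the
whole space or a half-space. Otherwise, take any $y\in\bd D\setminus\lin D$.
Put $P:=\T_D(y)$, and let $\psi$ be given by Lemma \ref{straighten} at $y$. The
cone $P$ is $C^2$-cone reducible, it has nonempty interior, and
$\dim P^\circ<\dim D^\circ$.

Let $z$ be a smooth point of $P$. For $\tau>0$, the second fundamental form of
$\bd P$ at $\tau z$ is $1/\tau$ times the form at $z$. For small $\tau$, the
point $\psi^{-1}(\tau z)$ is a smooth point of $D$, so the form of $\bd D$
vanishes there. The first two derivatives of $\psi$ and $\psi^{-1}$ are locally
bounded. Hence the form of $\bd P$ at $\tau z$ stays bounded as
$\tau\downarrow0$, and it must vanish at $z$. By the induction hypothesis, $P$
is polyhedral.

Let $U$ be a small open ball about $0$. For each facet $G$ of $P$, the set
$\psi^{-1}(U\cap\ri G)$ is a connected hypersurface consisting of smooth points
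of $D$. The unit normal is constant on it, so it lies in one supporting
hyperplane of $D$. The union of these finitely many hypersurfaces is dense in
$\bd D$ near $y$. Thus a neighborhood of $y$ in $\bd D$ is covered by finitely
many supporting hyperplanes.

The unit vectors in $\bd D\cap(\lin D)^\perp$ form a nonempty compact set, and
every supporting hyperplane of $D$ is a subspace containing $\lin D$. It
follows that finitely many supporting hyperplanes cover all of $\bd D$. If
$x\notin D$, the segment from an interior point of $D$ to $x$ crosses one of
them, so $x$ violates the corresponding inequality. Therefore $D$ is the
intersection of finitely many half-spaces.
\end{proof}

\end{document}
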